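# Fishing with Decoys: A Short Proof of the Lower Bound for Vote Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Dey stated that, for several common voting rules, finding an $\varepsilon$-winner of a stream of votes on $m\ge 1/\varepsilon$ candidates with probability $p>3\varepsilon/2$ takes $\Omega(\frac p\varepsilon\log\frac1\varepsilon)$ bits. We give a short, self-contained proof that uses one family of elections for all the rules. It yields the bound as stated for approval, Borda, maximin and Copeland. For any fixed $\gamma\in(0,1)$, it also does so for $k$-approval with $\varepsilon^{-\gamma}\le k\le m/2$. For smaller $k$, generalized plurality and plurality with runoff, it yields the bound when $m\ge\varepsilon^{-1-\gamma}$ and $p\ge\varepsilon^{1-\gamma}$. Some restriction is necessary: the original statement is false for plurality, generalized plurality and runoff, and for plurality neither condition can be dropped.

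## 1 Introduction

An election held online receives its votes one at a time, and there may be too many to store. A small summary cannot always identify the exact winner. It can, however, identify an *$\varepsilon$-winner*: a candidate who wins once at most an $\varepsilon$ fraction of the votes is changed. How small can such a summary be?

Bhattacharyya and Dey [2] introduced this question. Their main lower bound [2, Theorem 15] concerns one pass algorithms that know the number $n$ of votes and succeed with probability $p=1-\delta>3\varepsilon/2$. It asserts that, with $m\ge1/\varepsilon$ candidates, such an algorithm needs

$$\Omega\Big(\frac p\varepsilon\log\frac1\varepsilon\Big)\tag{$*$}$$

bits. The rules listed are approval, $k$-approval with $k=O(m^\lambda)$ for fixed $\lambda<1$, generalized plurality, Borda, maximin, Copeland, and plurality with runoff.

### 1.1 Our Contributions

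We prove $(*)$ in the cases listed in Table 1. The proof (Lemmas 1 and 2 and Theorem 3) needs only the inequalities of Markov and Jensen, and quotes no result from communication complexity or information theory.

| Voting rule | Further conditions for $(*)$ | Reference |
|---|---|---|
| Approval, Borda, maximin, Copeland | none | Theorem 3(a) |
| $k$-approval, $k\le m/2$ | $k\ge\varepsilon^{-\gamma}$ | Theorem 3(b) |
| $k$-approval with any $k\le m/2$, generalized plurality, runoff | $m\ge\varepsilon^{-1-\gamma}$ and $p\ge\varepsilon^{1-\gamma}$ | Theorem 3(c) |
| Runoff | fixed $\delta<1/2$, and $5$ divides $n$ | Corollary 1 |

*Table 1. Throughout, $m,n\ge1/\varepsilon$ and $p>3\varepsilon/2$, and $\gamma\in(0,1)$ is any constant.*

The last three rows have conditions absent from [2]. The statement in [2] cannot be proved in full, because it has counterexamples, already with $n$ polynomial in $m$.

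- At $m=1/\varepsilon$ and fixed $\delta\in(0,1)$, it fails for $k$-approval with $k=m^{o(1)}$ and for generalized plurality. It also fails for runoff if $\delta>1/2$ (Theorem 1).
- At $m=1/\varepsilon^2$, it fails for plurality when $p=\varepsilon\log^{1/3}(1/\varepsilon)$ (Theorem 2).

These counterexamples play no part in the lower bound proof.

### 1.2 Related Work

#### 1.2.1 Social Choice

The closest work is [2]. Its proof quotes a lower bound for Augmented Indexing [7, 11] and builds four families of elections: two for $k$-approval, one for Borda, and one for Condorcet consistent rules and runoff. It also treats Bucklin, which is not in the theorem's statement and which we do not consider. The construction uses $1/\varepsilon$ candidates to obtain accuracy $\sqrt\varepsilon/8$. For accuracy $\varepsilon$ it therefore needs $m\ge1/(64\varepsilon^2)$.

Dey, Talmon and van Handel [6] use set disjointness to prove $\Omega(m)$ bounds, at constant accuracy, for committee rules based on approval and Borda. Our elections use McGarvey's pairs of cancelling votes [9], as does [2], and McNaughton's wrap-around rule [10].

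#### 1.2.2 Streaming

Bhattacharyya, Dey and Woodruff [3] give space bounds for heavy hitters, for the maximum frequency, and for estimating Borda and maximin scores. Our counterexamples adapt their sampling and fingerprinting methods, together with approximate counting in the manner of Morris [12].

The lower bound also draws on known ideas. Revealing the leading digits of a number is the device behind Augmented Indexing, and it appears in the Max-sum reduction of [2]. Weighing true against false positives is familiar from approximate membership [5] and from disjointness with small acceptance probabilities [4, 8]. Lemma 2 is a form of the principle that $s$ bits of advice raise a gambler's expected log-wealth by at most $s$ [1].

### 1.3 Technical Overview

The voting rules enter only once. Lemma 1 turns a vector $f$ of points into votes. If the votes for $x$ are followed by the votes for $y$, a clear maximizer of $x+y$ is the only $\varepsilon$-winner.

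Suppose Alice streams a random $0/1$ vector $x$ and passes the memory to Bob, who wants to learn $x(c)$. Bob is told the values of about $1/\varepsilon$ random candidates, the *decoys*. He raises each decoy to total $1$ and gives $c$ one point. If $x(c)=1$, then $c$ wins and is output with probability at least $p$. If $x(c)=0$, then $c$ looks like a decoy and is output with probability $O(\varepsilon)$. So Bob can bet profitably on Alice's bits, and Lemma 2 bounds his profit by the size of the memory. When a vote can favor many candidates, Alice uses numbers with several digits and Bob runs the same test on each digit.

## 2 Preliminaries

### 2.1 Voting and Voting Rules

A vote is a ranking of the $m$ candidates unless stated otherwise. Let $D(c,d)$ be the number of votes preferring $c$ to $d$ minus the number preferring $d$ to $c$. We say that $c$ *beats* $d$ if $D(c,d)>0$. Under each of the following rules, the candidates of highest score win.

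- **$k$-approval:** each vote gives a point to its first $k$ candidates. Plurality is the case $k=1$.
- **Approval:** a vote is a set, and each member gets a point.
- **Generalized plurality:** a vote gives $+1$ or $-1$ to one candidate.
- **Borda:** each vote gives $c$ a point for every candidate ranked below $c$.
- **Maximin:** the score of $c$ is $\min_{d\ne c}D(c,d)$.
- **Copeland:** the score of $c$ is the number of candidates it beats.

Under **plurality with runoff**, the two highest plurality scorers are the finalists, and their pairwise contest decides.

### 2.2 Model of Input Data

An algorithm knows $m,n,\varepsilon,\delta$, reads the votes once, and has $s$ bits of memory. As in [2, Observation 2], the memory must hold the name of the output, so $s\ge\log m$. Logarithms are binary unless written $\ln$.

Our algorithms use fair coins. Sampling at a rate $2^{-j}\ge 1/(2n)$ then costs $O(\log\log n)$ bits, which are used to count the tosses.

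### 2.3 Chernoff Bound

Section 3 uses the standard maximal form of the Chernoff bound. If $X_j$ counts the successes among the first $j$ of $h$ independent trials of success probability $\rho$, and $0<\eta\le1$, then

$$\Pr\Big[\max_{j\le h}|X_j-\rho j|\ge\eta\rho h\Big]\le2e^{-\eta^2\rho h/3}.$$

### 2.4 Problem Definition

**Definition 1.** An algorithm solves *$(\varepsilon,\delta)$-Winner Determination* if, on every stream of $n$ votes, with probability at least $p=1-\delta$ it outputs a candidate who can be made a winner by changing at most $\varepsilon n$ votes.

We assume $0<\varepsilon\le1/2$ throughout.

## 3 Upper Bounds

This section explains why Table 1 needs conditions. Section 4 can be read without it.

**Theorem 1.** *Let $m=1/\varepsilon\to\infty$, $n\ge m^2$ and $k\le m/2$. For $k$-approval, $O(m\log(k\log m)+\log\log n)$ bits suffice to find an $\varepsilon$-winner with probability $1-o(1)$. The same bound with $k=1$ suffices for generalized plurality with probability $1-o(1)$, and for runoff with probability $1/2-o(1)$.*

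*Proof.* Put $\Delta=\varepsilon n/100$. A *counter of range $h\ge\Delta$* records each increment with probability $\rho$, the least power of two that is at least $\min\{1,9h\ln m/\Delta^2\}$. Its estimate is the recorded count divided by $\rho$. By the Chernoff bound, except with probability $2/m^3$, the estimate stays within $\Delta$ of the truth for the first $h$ increments. The counter then needs $O(\log(h/\Delta)+\log\log m)$ bits.

Give each candidate a counter of range $h=\lceil k\varepsilon n\log m\rceil$. When its estimate reaches $h-\Delta$, freeze it and send that candidate's later points to a new counter of range $n$. With probability $1-o(1)$ all counters are accurate. In that case only candidates with at least $h/2$ points get a second counter. There are at most $2m/\log m$ of them, and each costs $O(\log m)$ bits. We abort if the space bound is exceeded. For generalized plurality, we count positive and negative points separately. In all cases, every estimated score is within $4\Delta$ of the truth.

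The estimated leader $w$ trails by at most $8\Delta$, and we claim that $\lceil8\Delta\rceil\le\varepsilon n$ changes make it a winner. For $k$-approval, put $w$ in place of an approved candidate in votes that omit $w$. For generalized plurality, turn positive votes for others, and negative votes for $w$, into positive votes for $w$. Each change gains at least one point on every rival. If no such vote remains, $w$ is already a winner.

For runoff, let $a,b$ have the two highest estimated plurality scores. Move $\lfloor8\Delta\rfloor+1$ first places from other candidates to each of them, stopping if the others have none left. After these at most $\varepsilon n$ changes, $a$ or $b$ wins. Output one of the two at random. ∎

For $k=m^{o(1)}$ and $m^2\le n\le2^{2^m}$, this is $o(\frac1\varepsilon\log\frac1\varepsilon)$ bits.

**Theorem 2.** *Let $m,n\ge1/\varepsilon$ and $p=K\varepsilon\le1/8$, where $K\ge2$. For plurality, $O(K^2\log K+\log m+\log\log n)$ bits suffice to find an $\varepsilon$-winner with probability $p$.*

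*Proof.* Let $f(c)$ be the score of $c$, and let $w$ be a winner. We run one of two procedures, chosen by a fair coin.

The first samples votes at a rate in $(\frac1{2n},\frac1n]$ and outputs the top candidate of the first sample. With probability at least $1/6$ there is exactly one sample, and it is then uniform. This gives overall success probability $p$ when $f(w)\ge12pn$.

Now suppose $f(w)<12pn$. The second procedure selects candidates pairwise independently with a probability in $[4p,8p]$, using a seed of $O(\log m)$ bits. It keeps each vote for a selected candidate with probability $\rho$, the least power of two that is at least $\min\{1,10^4K/(\varepsilon n)\}$. It outputs the candidate with the most kept votes.

Condition on $w$ being selected. The selected candidates have at most $20pn$ votes in expectation. If $X_c$ counts the kept votes for $c$, then

$$\mathbb E\sum_{c\text{ selected}}\big(X_c/\rho-f(c)\big)^2\le20pn\,\frac{1-\rho}\rho\le\frac{(\varepsilon n)^2}{500}.$$

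So with probability at least $0.9$ every error is below $\varepsilon n/4$, and the output is an $\varepsilon$-winner.

With probability at least $0.9$, only $O(K^2)$ votes are kept. Store them as $O(\log K)$-bit fingerprints under a second pairwise independent hash. With probability at least $0.9$, distinct kept candidates get distinct fingerprints. Only the current leader's name need be stored in full, since a candidate takes the lead only while one of its votes is being read. The overall success probability is at least $\frac12\cdot4p\cdot0.7\ge p$. ∎

For $K=\log^{1/3}(1/\varepsilon)$, $m=1/\varepsilon^2$ and $n$ polynomial in $m$, this is $O(\log\frac1\varepsilon)$ bits, whereas $(*)$ would require $\Omega(\log^{4/3}\frac1\varepsilon)$.

## 4 Lower Bounds

Let $m,n\ge1/\varepsilon$, and put $t=\lfloor1/(1500\varepsilon)\rfloor$.

### 4.1 One Election for All Rules

Assume $t\ge1$. Assign each rule a *width* $k\le m/2$:

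- $k$-approval has width $k$;
- generalized plurality and runoff have width $1$;
- approval, Borda, maximin and Copeland have width $\lfloor m/2\rfloor$.

For approval and generalized plurality, we read a ranking as a vote for its first $k$ candidates.

Call a nonnegative real vector $f$ on the candidates *light* if $\max f\le6t$ and $\sum f\le6kt$. We turn a light $f$ into a list $P(f)$ of $2h$ votes, where $h=\lfloor n/4\rfloor\ge n/5$.

Put $u=24\varepsilon n$, so that $6tu\le h/2$. Choose $\theta$ so that the numbers $uf(c)+\theta$ sum to $kh$. Then $0\le\theta\le kh/m\le h/2$, so these numbers lie in $[0,h]$. Round each up or down, preserving the sum. List that many copies of each candidate consecutively, and deal the list cyclically into $h$ sets. Each set receives $k$ distinct candidates.

For each set $S$, cast two votes that rank $S$ above its complement. The second vote reverses the order of the first within $S$ and within the complement. This defines $P(f)$.

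Let $E(f,g)$ be the stream consisting of $P(f)$, then $P(g)$, then $n-4h\le3$ fixed votes. Say that $w$ *leads* $c$ if $f(w)+g(w)\ge f(c)+g(c)+\frac12$.

**Lemma 1.** *Let $f,g$ be light. If $w$ leads $c$, then $D(w,c)>2\varepsilon n$ in $E(f,g)$. If $w$ leads every other candidate, it is the only $\varepsilon$-winner.*

*Proof.* Consider the first $4h$ votes, and let $\sigma$ be the $k$-approval score. The two votes of a pair cancel on any two candidates on the same side of $S$. Hence $D(a,b)=\sigma(a)-\sigma(b)$ for all $a,b$. The Borda score of $a$ is a constant plus $\frac12\sum_{b\ne a}D(a,b)$, so Borda scores differ by $\frac m2(\sigma(a)-\sigma(b))$. If $w$ leads $c$, then allowing for four roundings,

$$\sigma(w)-\sigma(c)>2(u/2-4)\ge16\varepsilon n.$$

Add the remaining votes and change any $\varepsilon n$ votes or fewer. At most $4\varepsilon n$ votes are involved. Each moves a Borda difference by less than $2m$. Each moves $D(w,c)$, or a score difference under $k$-approval, approval or generalized plurality, by at most $2$. So $D(w,c)>8\varepsilon n$, and $w$ still outscores $c$ under these four rules.

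If this holds for all $c\ne w$, then $w$ also beats everyone, and so is the sole maximin and Copeland winner. When $k=1$ it is a finalist as well, and so wins the runoff. ∎

*Remark.* In the range $m\ge t^2$, which contains that of the construction in [2], a few more lines give a bound for every rule. As in [2], arrange $t^2$ candidates in $t$ rows. Let $x$ indicate one random candidate per row, and let $y$ indicate a row. The only $\varepsilon$-winner of $E(x,y)$ is that row's chosen candidate. Fix the coins so that the number $A$ of correctly answered rows has mean at least $pt$. Each of the $2^s$ memory states after $P(x)$ fixes one answer per row. So, if $q=pt\ge1$,

$$q^{pt}\le\mathbb E\,q^A\le2^s(1+q/t)^t\le 2^se^{q},\qquad\text{that is,}\qquad s\ge pt\log(pt/e).$$

The next subsection replaces rows by decoys in order to reach $m=1/\varepsilon$. It does not use this remark.

### 4.2 The Reduction

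Let $b_1,\dots,b_T$ be independent bits, each equal to $1$ with probability $\alpha$, and let $R$ be a random variable independent of them. Let $M$ be an $s$-bit function of $R$ and the bits. Suppose that *test $i$* either fires or does not, as a function of $M,R,b_1,\dots,b_{i-1}$. A firing test is a *hit* if $b_i=1$ and a *false alarm* if $b_i=0$. Let $H$ and $F$ count the hits and the false alarms.

**Lemma 2.** *For $1\le q\le1/\alpha$, we have $s\ln2\ge(\ln q-1)\,\mathbb EH-\alpha q\,\mathbb EF$.*

*Proof.* Run the tests with a fixed string $\mu$ in place of $M$. Start with wealth $1$, and multiply it by $q/e$ at each hit and by $e^{-\alpha q}$ at each false alarm. Given $R$ and the earlier bits, a firing test has expected multiplier

$$\alpha q/e+(1-\alpha)e^{-\alpha q}\le(\alpha q+1)e^{-\alpha q}\le1.$$

So the final wealth $W_\mu$ has mean at most $1$, and $\mathbb EW_M\le\sum_\mu\mathbb EW_\mu\le2^s$. By Jensen's inequality, $\mathbb E\ln W_M\le s\ln2$, which is the claim. ∎

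**Theorem 3.** *Let $m,n\ge1/\varepsilon$ and $p=1-\delta>3\varepsilon/2$, and fix $\gamma\in(0,1)$. A one pass $(\varepsilon,\delta)$-Winner Determination algorithm needs $\Omega(\frac p\varepsilon\log\frac1\varepsilon)$ bits, even when $n$ is known, in each of these cases:*

*(a) approval, Borda, maximin and Copeland;*

*(b) $k$-approval with $\varepsilon^{-\gamma}\le k\le m/2$;*

*(c) $k$-approval with any $k\le m/2$, generalized plurality and plurality with runoff, provided $m\ge\varepsilon^{-1-\gamma}$ and $p\ge\varepsilon^{1-\gamma}$.*

*The implied constant is absolute in (a) and depends only on $\gamma$ in (b) and (c).*

*Proof.* If $pt<100$, then $p/\varepsilon=O(1)$ and $s\ge\log m$ suffices. Otherwise, let $k$ be the width of the rule and put

$$\alpha=\frac tm,\qquad q=\min\Big\{\frac mt,\,pt\Big\}\ge100,\qquad \ell=1+\lfloor\log\min\{k,t\}\rfloor,\qquad L=2^\ell\le2\min\{k,t\}.$$

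Write $[v]_r$ for $v$ rounded down to a multiple of $2^r$.

**Alice.** She draws a number $x(c)\in\{0,\dots,L-1\}$ for each candidate $c$. All binary digits are independent and equal $1$ with probability $\alpha$. She streams $P(x)$, or $P(0)$ if $x$ is not light. Let $M$ be the resulting memory state.

**Bob.** He is given $M$, an independent uniformly random set $Z$ of $t-1$ decoys, and the values of $x$ on $Z$. For each $c\notin Z$ and $0\le r<\ell$, he tests digit $r$ of $x(c)$ using the light vector

$$y(c)=L-[x(c)]_{r+1},\qquad y(z)=L-[x(z)]_r\ \ (z\in Z),\qquad y=0\text{ elsewhere}.$$

He resumes the algorithm from $M$ on $P(y)$ and the fixed final votes. The test fires if the output is $c$.

There are $T=\ell(m-t+1)$ tests, and $\alpha T\ge\ell t/2$. Test $(c,r)$ reads only the digits of $x(c)$ above position $r$. So Lemma 2 applies when the tests are ordered by decreasing $r$, with $R$ consisting of $Z$, the values of $x$ on $Z$, and the algorithm's coins.

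**Hits.** Fix $Z,c,r$, and suppose digit $r$ of $x(c)$ is $1$. Then $x+y$ is at least $L+2^r$ at $c$, and at most $L+2^r-1$ at every other candidate. So $c$ leads everyone.

The sum $\sum_{d\ne c}x(d)$ is independent of $x(c)$ and has mean at most $m\alpha L\le2kt$. With probability at least $1/2$ it is at most $4kt$, and then $x$ is light. In that case, by Lemma 1, the test fires with probability at least $p$. Hence

$$\mathbb EH\ge\alpha pT/2.$$

**False alarms.** Fix $x$, $r$ and the coins, which fixes $M$. If digit $r$ of $x(c)$ is $0$, then $[x(c)]_{r+1}=[x(c)]_r$. So $y$, and with it the output, depends only on the set $Z\cup\{c\}$ and not on which member is $c$. Each set of $t$ candidates therefore accounts for at most one pair $(Z,c)$ with a false alarm. Hence

$$\mathbb EF\le\ell\binom mt\Big/\binom m{t-1}=T/t.$$

**Conclusion.** Since $100\le q\le pt$, Lemma 2 gives

$$s\ln2\ge\frac{\alpha pT}2(\ln q-1)-\alpha pT=\frac{\alpha pT}2(\ln q-3)\ge\frac{pt\ell\ln q}{12}.$$

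Here $t=\Theta(1/\varepsilon)$. In cases (a) and (b), $\ell=\Omega(\log\frac1\varepsilon)$. In case (c), $\ln q=\Omega(\log\frac1\varepsilon)$. ∎

The condition $k\le m/2$ includes $k=O(m^\lambda)$ once $m$ is large. For bounded $m$, the bound already follows from $s\ge\log m$.

The runoff counterexample in Theorem 1 succeeds with probability only about $1/2$. Above that threshold, a single decoy restores the bound.

**Corollary 1.** *Fix $\delta<1/2$. If $m,n\ge1/\varepsilon$ and $5$ divides $n$, then one pass $(\varepsilon,\delta)$-Winner Determination for plurality with runoff needs $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$ bits.*

*Proof.* Rename the parameters so that the algorithm reads $5n$ votes and has accuracy $\varepsilon/5$. We may assume $t\ge1$, since otherwise $s\ge\log m$ suffices. Draw $x$ as above, but with width $k=\lfloor m/2\rfloor$. Now $x$ is always light.

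Fix one decoy $z$. To test digit $r$ of $x(c)$, take

$$y(c)=L-[x(c)]_{r+1},\qquad y(z)=L+2^r-\tfrac12-x(z),\qquad y=0\text{ elsewhere}.$$

Then $c$ leads $z$ if the digit is $1$, and $z$ leads $c$ otherwise.

Append to $E(x,y)$ another $2n$ votes beginning $c\succ z$ and $2n$ beginning $z\succ c$. These cancel in $D(c,z)$, and they make $c,z$ the finalists even after $\varepsilon n$ changes. By Lemma 1, whichever of the two leads is the only correct output.

A majority vote among $O(1)$ copies of the algorithm thus finds the digit with error at most $1/200$. With $T=\ell(m-1)$, we get $\mathbb EH\ge0.99\,\alpha T$ and $\mathbb EF\le T/200$. Lemma 2 with $q=100$ gives $s=\Omega(\alpha T)=\Omega(t\ell)$. ∎

## 5 Conclusions and Future Work

One family of elections and one test give the lower bound of [2] for all the rules in its statement, with added conditions for $k$-approval with small $k$, generalized plurality and runoff.

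Two questions remain. We have shown that the condition on $p$ in Theorem 3(c) cannot be dropped for plurality, but we have not decided this for the other rules listed there. Also, for plurality with $m=1/\varepsilon$, constant $p$ and polynomial $n\ge m^2$, the proof of Theorem 3 gives $\Omega(m)$ bits while Theorem 1 gives $O(m\log\log m)$. It would be interesting to close this gap.
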